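# How Often the Optimal Placement of Replicas Changes under a READ-ONE-WRITE-ALL Policy

Claude

*Autonomous unpublished manuscript*

**Summary.** With uniform clients and the READ-ONE-WRITE-ALL policy, the least communications cost of a replicated object is a piecewise linear function of the update ratio. Cook, Pachl and Pressman asked how many pieces this function can have, and whether the optimal number of replicas can grow when writes become more frequent. We study both questions for $n$-node networks with arbitrary positive edge lengths. A path has at most $n^3$ pieces. For trees, and also for rings, the worst case is $n^{\Theta(\log n)}$. For fixed $\varepsilon>0$ and $1\le w\le n^{1-\varepsilon}$, the worst case for treewidth at most $w$ is $n^{\Theta(w\log n)}$. General networks can have $2^{\Omega(n/\log n)}$ pieces, against the trivial bound $2^n$. The optimal number of replicas never grows with the update ratio on a path, but on a tree it can jump from 2 to more than $n/6$.

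**Key words:** Data replication – Facility location – Parametric optimization – Treewidth – Lower bounds

## 1 Introduction

Each replica of a data object makes some reads cheaper and every write more expensive. The best placement of replicas therefore depends on the *update ratio* $u$, the fraction of accesses that are writes. A designer who does not know $u$ in advance would like a table giving an optimal placement for every $u$. The length of this table is the number of linear pieces of the minimal cost function $mincost(u)$.

Cook, Pachl and Pressman [3] made this function the subject of their study. They asked for the largest possible number of pieces (their Question 2) and bounded it by $1+n^2/4$ for hop distances. They asked whether the size of an optimal replica set is non-increasing in $u$ (Question 4), and left this open for shortest-path distances. They also constructed the function for paths, in time polynomial in the diameter, and asked about trees.

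We determine the logarithm of the worst-case number of pieces, up to a constant factor, for every treewidth up to $n^{1-\varepsilon}$. Clients are uniform and edge lengths are arbitrary positive numbers.

| networks with at most $n$ nodes | largest number of pieces |
|---|---|
| paths | at most $n^3$ |
| trees | $n^{\Theta(\log n)}$ |
| rings | $n^{\Theta(\log n)}$ |
| treewidth at most $w$, where $1\le w\le n^{1-\varepsilon}$ and $\varepsilon>0$ is fixed | $n^{\Theta(w\log n)}$ |
| all networks | between $2^{\Omega(n/\log n)}$ and $2^n$ |

Thus one edge that closes a path into a ring can make the table superpolynomially long. On a tree, each entry of the table can be found in polynomial time, but the whole table cannot be written down in polynomial time. We also settle the monotonicity question: the answer is yes for paths and no for trees, even with hop distances.

The lower bounds use very precisely chosen edge lengths and small update ratios. Both features are necessary, because hop distances give $O(n^2)$ pieces, and a fixed interval $[u_0,1)$ with $u_0>0$ contains only $n^{O(1/u_0)}$ pieces [3].

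Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 contain the upper bounds. Section 6 shows that a network can simulate a parametric integer program without increasing its treewidth, and Section 7 derives the lower bounds from this. Section 8 gives the counterexample to monotonicity.

## 2 Related work

The cost model is a case of the file assignment problem surveyed by Dowdy and Foster [4]. For a single value of $u$ it is an uncapacitated facility location problem, which is solvable in polynomial time on trees [10, 14]. Our lower bounds therefore apply to facility location with opening costs scaled by a parameter. The upper bound of Section 5 holds in that generality too.

Parametric location of one facility on a tree is studied in [1, 6]. Fernández-Baca and Slutzki [7] obtained polynomial bounds on the number of pieces for problems such as independent set and dominating set on graphs of bounded treewidth. Parametric shortest paths also have polynomially many pieces on such graphs, as noted in [8]. Replica placement behaves differently because a single cut node can pass on any one of many distances to the nearest replica. We know of no earlier superpolynomial lower bound for the model of [3], or for facility location on trees. See [17] for a survey of parametric optimization.

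The closest techniques come from parametric shortest paths in general graphs. Gusfield [9] proved an $n^{O(\log n)}$ upper bound by divide and conquer, and Section 5 uses his strategy. Carstensen [2] proved a matching lower bound. Mulmuley and Shah [16] simplified it, and Gajjar and Radhakrishnan [8] extended it to planar graphs. Lemma 3 below is a closed-form variant of their recursion, and its underlying idea is theirs. The main new step is the simulation in Section 6. In those papers the coefficients of the parameter can be chosen freely, whereas here one set of edge lengths determines both the read costs and the write costs.

We also use three familiar devices: exchange arguments for location on a line (compare [12]), Toom–Cook multiplication [13], and the use of the binary digits of a number and its square to put 0–1 vectors in convex position [15].

## 3 Notation

### 3.1 The cost model

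A *network* is a connected undirected graph $G=(V,E)$ with at least two nodes and positive edge lengths. Let $d$ be its shortest-path distance. For a nonempty replica set $R\subseteq V$ put

$$f(j)=\sum_{i\in V}d(i,j),\qquad A(R)=\sum_{j\in R}f(j),\qquad B(R)=\sum_{i\in V}d(i,R). \tag{3.1}$$

Here $A$ is the write cost and $B$ is the read cost. As in [3],

$$mincost(u)=\min_{\emptyset\ne R\subseteq V}\big(uA(R)+(1-u)B(R)\big).$$

We take $0<u<1$ and substitute $\lambda=u/(1-u)$. The problem becomes that of minimizing

$$\lambda A(R)+B(R),\qquad \lambda>0, \tag{3.2}$$

and the substitution preserves optimal sets and the number of pieces. We call $\lambda f(j)$ the *price* of node $j$. The *pieces of a network* are the maximal intervals on which the minimum of (3.2) is linear.

A sum or a minimum of concave piecewise linear functions has at most as many pieces as its terms have together. A sum has at least as many pieces as each of its terms.

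### 3.2 Weighted clients

In a *weighted* network, node $i$ has a positive integer weight $\tau_i$ and is counted $\tau_i$ times in the sums over $i$ in (3.1). If an edge of length $\ell$ is a bridge, and $n$ is the total weight, then crossing the edge into a side of weight $\tau$ increases $f$ by

$$(n-2\tau)\ell . \tag{3.3}$$

Weights are only a convenience, as the next lemma shows.

**Lemma 1.** *In a weighted network of total weight $n$, replace each node $i$ by $\tau_i$ nodes of weight 1 joined by edges of length $\epsilon$, either by attaching leaves to $i$ or, in a ring, by stretching $i$ into a path. For small $\epsilon>0$, the new network has at least as many pieces as the old. If $R$ is the only optimal set for a given $\lambda$, then for small $\epsilon$ every new optimal set for $\lambda$ has $|R|$ elements.*

*Proof.* At $\epsilon=0$ a set with two replicas in one group is not optimal, since $f>0$. The other sets have the cost lines of the weighted network. Fix one value of $\lambda$ inside each piece, together with the given value. Since $A$ and $B$ are continuous in $\epsilon$, a set that is optimal at one of these values for small $\epsilon$ is also optimal there for $\epsilon=0$. Sets belonging to different pieces have different slopes at $\epsilon=0$, and hence for small $\epsilon$. □

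## 4 Path graphs

**Theorem 1.** *Let $G$ be a path with $n$ nodes and arbitrary positive edge lengths.*

*(a) If $R$ is optimal for $u$ and $R'$ is optimal for $u'$, where $0<u<u'<1$, then $|R'|\le|R|$.*

*(b) $G$ has at most $n^3$ pieces.*

*Proof.* Place $G$ on the real line. Then $f$ is positive and convex. Let $R$ and $R'$ be optimal for $\lambda<\lambda'$, and list $R\cup R'$ from left to right. A *block* is a maximal run of consecutive entries that alternate between $R\setminus R'$ and $R'\setminus R$. The blocks partition the symmetric difference $R\triangle R'$.

For a block $Z$, put $S=R\triangle Z$ and $S'=R'\triangle Z$. An interval that meets both $R$ and $R'$ contains a common element or two consecutive entries of one block. Such an interval therefore meets both $S$ and $S'$. In particular these sets are nonempty, and the larger of $d(i,S),d(i,S')$ is at most the larger of $d(i,R),d(i,R')$. The smaller distances are equal, since $S\cup S'=R\cup R'$. Hence $B(S)+B(S')\le B(R)+B(R')$.

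Compare $S$ with $R$ at $\lambda$, compare $S'$ with $R'$ at $\lambda'$, and add the two inequalities. This gives $(\lambda'-\lambda)(A(R\cap Z)-A(R'\cap Z))\ge0$, so

$$A(R'\cap Z)\le A(R\cap Z). \tag{4.1}$$

(a) Suppose that some block has more elements of $R'$ than of $R$. It has the form $j'_0<j_1<j'_1<\dots<j_k<j'_k$, with the primed nodes in $R'$. Choose $h$ to minimize $f(j'_h)$. By convexity, $f(j_i)\le f(j'_{i-1})$ for $i\le h$, and $f(j_i)\le f(j'_i)$ for $i>h$. Thus $A(R\cap Z)\le A(R'\cap Z)-f(j'_h)$, contrary to (4.1).

(b) Choose an optimal set inside each piece. These sets have distinct values of $A$. Label each set by one of its nodes with least $f$. Let $R,R'$ be chosen sets for $\lambda<\lambda'$ with the same label $v$. Each block $Z$ lies on one side of $v$, and by convexity $f$ is non-decreasing along $Z$ in the direction away from $v$.

If the outermost element of $Z$ is in $R$, pair each element of $R'\cap Z$ with its outer neighbor in $Z$. Otherwise pair each element of $R\cap Z$ with its outer neighbor. In the second case (4.1) forces the pairing to cover $Z$ and to preserve $f$. Pairing common elements with themselves, we obtain an injection $R'\to R$ that never decreases $f$.

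Let $rank(j)$ be the number of nodes $i$ with $f(i)\le f(j)$. The total rank of $R'$ is at most that of $R$, and equality would imply $A(R')=A(R)$. Total ranks lie between 1 and $n^2$, so each of the $n$ labels is used at most $n^2$ times. □

## 5 An upper bound in terms of treewidth

We use a standard property of a graph of treewidth at most $w$ [18]. Every nonempty node set $X$ has a subset $S$ with $|S|\le w+1$ such that each component of $G[X]-S$ has at most $|X|/2$ nodes.

**Theorem 2.** *A network with $n$ nodes and treewidth at most $w$ has at most $(n+1)^{(w+2)(1+\log_2 n)}$ pieces.*

*Proof.* For $X\subseteq V$, let $d_X$ be the distance in $G[X]$, with $d_X(i,\emptyset)=\infty$. For a function $p:X\to[0,\infty]$ define

$$\Phi_{X,p}(\lambda)=\min_{R\subseteq X}\Big(\lambda A(R)+\sum_{i\in X}\min\big(p(i),d_X(i,R)\big)\Big).$$

The function of interest is $\Phi_{V,\infty}$. Take $S$ as above, with components $X_1,\dots,X_k$, and write $p_P(i)=\min(p(i),d_X(i,P))$. We claim that

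$$\Phi_{X,p}(\lambda)=\min_{P\subseteq X,\ |P|\le w+1}\Big(\lambda A(P)+\sum_{i\in S}p_P(i)+\sum_{j=1}^k\Phi_{X_j,p_P}(\lambda)\Big). \tag{5.1}$$

The union of $P$ with optimal sets for the $X_j$ costs at most the expression in parentheses. This proves "$\le$".

Conversely, let $R$ be optimal on the left. Let $P$ consist of one nearest member of $R$ for each node of $S$ that can reach $R$ in $G[X]$, and put $R_j=(R\setminus P)\cap X_j$. Consider a shortest path in $G[X]$ from $i\in X_j$ to $R$. If it meets $S$, then $P$ is as close to $i$ as $R$ is. Otherwise the path stays in $X_j$ and ends in $P\cup R_j$. So the sets $P,R_1,\dots,R_k$ cost no more on the right than $R$ does on the left.

Let $\pi(s)$ be the largest number of pieces of any $\Phi_{X,p}$ with $|X|\le s$. Then $\pi(0)=1$. After discarding infinite terms, (5.1) gives $\pi(s)\le(n+1)^{w+1}\,n\,\pi(\lfloor s/2\rfloor)$, and the bound follows. □

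## 6 Simulating integer programs by networks

### 6.1 Programs

A *program* has $T$ integer variables $x_t\in\{0,\dots,q_t\}$, with $q_t\ge1$, which are the vertices of a graph $H$. It has a *penalty*

$$Q(x)=\sum_t U_t(x_t)+\sum_{st\in E(H)}a_{st}x_sx_t,$$

where the $a_{st}$ are integers and the $U_t$ are integer-valued. It also has two real objectives $g(x)=\sum_t g_t(x_t)$ and $h(x)=\sum_t h_t(x_t)$. Its *value function* is

$$\phi(\mu)=\min\{\,h(x)+\mu g(x)\mid x\text{ minimizes }Q\,\},\qquad\mu\in\mathbb R.$$

An integer $q\ge2$ *bounds* the program if all $q_t$, $|U_t(i)|$, $|a_{st}|$ and degrees in $H$ are at most $q$. Nothing is assumed about the size or precision of $g$ and $h$.

**Theorem 3.** *There is an absolute constant $\kappa$ such that the following holds for every program with $T$ variables that is bounded by $q$.*

*(a) Some network with at most $q^\kappa T$ nodes and treewidth at most $\max(1,\mathrm{tw}(H))$ has at least as many pieces as $\phi$.*

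*(b) If $H$ is a path and every $a_{st}=-2$, then some ring with at most $q^\kappa T$ nodes has at least as many pieces as $\phi$.*

The idea is to represent a variable by the position of a replica on a short path. Clients between two such paths produce a quadratic interaction. Moving one replica also changes the write cost by a large unwanted amount. We cancel this change with a second replica that is forced to move in the opposite direction.

We first normalize the program. An affine change of $\mu$ puts all breakpoints of $\phi$ in $(1,2)$. Scaling $g$ and $h$ by a common factor then gives $|g_t|,|h_t|\le1/4$.

For part (a), make $H$ connected by stringing its components together with edges of coefficient zero. If $a_{st}<0$, subdivide the edge $st$ by a new variable $\bar x\in\{0,\dots,q_s\}$, and replace $a_{st}x_sx_t$ by

$$|a_{st}|\big((\bar x-q_s)x_t+(q+1)(x_s+\bar x-q_s)^2\big).$$

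With $e=x_s+\bar x-q_s$, this exceeds the old term by $|a_{st}|(ex_t+(q+1)e^2)$. The excess is zero for $e=0$ and positive otherwise, so $\phi$ is unchanged. All edge coefficients are now nonnegative. Double $Q$ and use $2xy=x^2+y^2-(x-y)^2$ to reach the form

$$Q(x)=\sum_tU_t(x_t)-\sum_{st\in E(H)}a_{st}(x_s-x_t)^2,\qquad a_{st}\ge0. \tag{6.1}$$

These steps multiply $T$ by at most $q^{O(1)}$, replace $q$ by $q^{O(1)}$, and do not increase $\max(1,\mathrm{tw}(H))$. We keep the names $T$ and $q$, with $q$ now bounding the data in (6.1).

### 6.2 The read cost

Put

$$M=6q^2,\quad K=30q^3,\quad W=11K,\quad D=31q,\quad c=WD/5,\quad \Gamma=5DT,\quad L=4c\Gamma.$$

We build a weighted network $G_0$. It depends on a number $\lambda_0\in(0,1/(2T))$ and on certain *gaps* in $[1/2,2]$, all of which are chosen later. The node weights depend on none of these. Weights assigned to the same node are added, and "const" denotes a quantity independent of the positions of the replicas.

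**Legs.** A *leg* is a path whose ends are called its *root* and its *tip*. The *height* of a node is its distance from the root. Each variable $x_t$ has two legs:

- a *main leg*, with nodes at heights $0,1,\dots,q_t$;
- a *counter leg*, with nodes at heights $y_0>y_1>\dots>y_{q_t}=0$.

The gaps are the numbers $\ell_i=y_{i-1}-y_i$; we suppress their dependence on $t$. Every leg has length at most $2q$. Put weight $W$ on both ends of each leg.

**Links.** A *link* is a path of length $2D$ from an end of one leg to an end of another. Its inner nodes are *switches*. To install a switch with offset $\theta$, where $|\theta|\le2q$, and strength $\sigma$, place a node of weight $2\sigma$ on the link at distance $D-\theta/2$ from the first leg. Also add weight $\sigma$ to the far end of each of the two legs.

Suppose each leg holds one replica, at distances $x$ and $y$ from the link. Suppose also that leg nodes read from their own leg and that the switch reads from the nearer of the two replicas. Then these three weights together pay

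$$2\sigma\min\big(D-\tfrac\theta2+x,\ D+\tfrac\theta2+y\big)-\sigma x-\sigma y+\text{const}=\text{const}-\sigma|x-y-\theta|. \tag{6.2}$$

**Edge links.** For each edge $st$ of $H$, join the roots of the two main legs by a link. Install switches of strength $a_{st}$ at offsets $-q,\dots,q$, or none if $a_{st}=0$. For an integer $z$ with $|z|\le q$ we have $\sum_{\theta=-q}^q|z-\theta|=z^2+q(q+1)$. So the link contributes

$$\text{const}-a_{st}(x-y)^2. \tag{6.3}$$

**Locks.** For each variable, join the root of its main leg to the root of its counter leg by a link, called a *lock*. Put $\tilde U=U_t+\lambda_0h_t$, and for $1\le i\le q_t$ put

$$\xi_i=i-\tfrac12,\qquad\zeta_i=\tfrac12(y_{i-1}+y_i),\qquad\delta_i=\frac{\tilde U(i)-\tilde U(i-1)}{4M}.$$

Then $|\delta_i|\le q/M\le1/12$. For each $i$, install a switch of strength $2M$ at offset $\xi_i-\zeta_i+\delta_i$. These offsets increase with $i$ and lie in $[-2q,2q]$. For each $i$, also add weight $M$ at heights $i-1,i$ of the main leg and at heights $y_{i-1},y_i$ of the counter leg.

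Let the two replicas be at heights $x$ and $y=y_k$. Write $X_i=x-\xi_i$ and $Y_i=y-\zeta_i$. By (6.2), the lock contributes a constant plus

$$\Lambda=2M\sum_{i=1}^{q_t}\big(|X_i|+|Y_i|-|X_i-Y_i-\delta_i|\big).$$

Note that $|X_i|\ge1/2$, $|Y_i|\ge1/4$ and $2M\sum_i|\delta_i|\le2q^2$.

CASE I: $k=x$. For $i\le x$ we have $X_i>0>Y_i$, and the summand is $\delta_i$. For $i>x$ we have $X_i<0<Y_i$, and the summand is $-\delta_i$. Hence

$$\Lambda=\tilde U(x)+\text{const}\qquad\text{and}\qquad\Lambda\le2q^2. \tag{6.4}$$

CASE II: $k\ne x$. For $i=\max(k,x)$, the numbers $X_i,Y_i$ have the same sign, so $|X_i|+|Y_i|-|X_i-Y_i|\ge1/2$. The same expression is nonnegative for all other $i$. Hence

$$\Lambda\ge M-2q^2=4q^2. \tag{6.5}$$

This completes $G_0$. The switches on the links at any one leg weigh at most $2q^2(2q+1)+4Mq\le K$. The leg itself weighs between $2W$ and $2W+K$. Thus $G_0$ has total weight $n_0\le6WT$. Its diameter is at most $2T(2D+2q)\le\Gamma$.

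For an assignment $x$, let $R_x$ consist of the node at height $x_t$ on each main leg and the node at height $y_{x_t}$ on each counter leg. Let $B_0$ be the read cost in $G_0$.

**Lemma 2.** *Suppose the nodes of $G_0$ have prices in $[c,4c]$, any two of which differ by at most 1. Then every nonempty set that minimizes total price plus $B_0$ is of the form $R_x$. Moreover,*

$$B_0(R_x)=\text{const}+Q(x)+\lambda_0h(x). \tag{6.6}$$

*Proof.* Let $R$ be optimal. Every switch is between $D-q$ and $D+q$ from both ends of its link.

If some leg has no replica, adding one to it saves at least $2W(D-3q)>4c$. So every leg has a replica, and all leg nodes read from their own leg. A switch is within $D+3q$ of a replica on each leg of its link. Every node outside this link and these two legs is at distance at least $2(D-q)>D+3q$ from it. So a switch reads from its own link or from one of these legs.

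Deleting a replica from a switch now raises the read cost by at most $2KD<c$. Deleting one of two replicas on a leg affects weight at most $3W$, and raises the read cost by at most $6Wq<c$. Hence $R$ has exactly one replica on each leg and no others.

For every such set the assumptions of (6.2) hold, and the weights $W$ contribute a constant. If a lock is in Case II, move its counter replica to the position of Case I. By (6.4) and (6.5) this saves at least $2q^2$, while the price rises by at most 1. So $R$ is of the form $R_x$. Adding (6.3) and (6.4) over all links gives (6.6). □

### 6.3 The write cost

*Proof of Theorem 3(a).* Let $n=20WT$. Attach a node $o$ of weight $\tau_o=n-n_0\ge n/2$ to the root of one main leg, by an edge of length $L$. Put $\lambda_0=c/(\tau_oL)$, which is less than $1/(2T)$.

We now choose the gaps. Every leg edge is a bridge. Let $\omega_i$ be the weight of the main leg at heights $\ge i$, and let $\omega'_i$ be the weight of the counter leg at heights $\ge y_{i-1}$. Set

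$$\ell_i=\frac{n-2\omega_i-g_t(i)+g_t(i-1)}{n-2\omega'_i}.$$

Since $\omega_i,\omega'_i\le3W$ and $n\ge20W$, this lies in $[1/2,2]$. When $x_t$ rises from $i-1$ to $i$, formula (3.3) shows that $A(R_x)$ changes by

$$(n-2\omega_i)-(n-2\omega'_i)\ell_i=g_t(i)-g_t(i-1).$$

Therefore

$$A(R_x)=\text{const}+g(x). \tag{6.7}$$

Let $\lambda=\mu\lambda_0$ with $1\le\mu\le2$. For $j\in G_0$ we have $\tau_oL\le f(j)\le\tau_oL+n\Gamma\le2\tau_oL$. So the prices in $G_0$ lie in $[c,4c]$ and differ by at most $2\lambda_0n\Gamma\le1$. Also $f(o)\le n_0(L+\Gamma)\le2\tau_oL$, so the price of $o$ is at most $4c$.

Since $L>4c$, every optimal set contains $o$ and a node of $G_0$. Since $L>\Gamma$, no read then crosses the long edge. By Lemma 2 and (6.7), the minimal cost is a linear function of $\lambda$ plus

$$\min_x\big(Q(x)+\lambda_0(h(x)+\mu g(x))\big). \tag{6.8}$$

The second term varies by at most $3T\lambda_0/2<1$, and $Q$ is integer-valued. So the minimum is attained at a minimizer of $Q$, and (6.8) equals $\min Q+\lambda_0\phi(\mu)$.

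Finally, apply Lemma 1 with leaves. The resulting network has $n=O(q^3T)$ nodes. It arises from $H$ by subdividing edges and attaching trees, so its treewidth is at most $\max(1,\mathrm{tw}(H))$. □

### 6.4 Rings

On a ring we cancel the unwanted write cost with an antipodal copy of the clients.

*Proof of Theorem 3(b).* Number the variables along $H$. Using $-2xy=x^2+y^2-(x+y)^2$, and enlarging $q$ polynomially, write

$$Q(x)=\sum_tU_t(x_t)-\sum_{t<T}(x_t+x_{t+1}-q_{t+1})^2$$

with new integer-valued functions $U_t$.

Build $G_0$ with all gaps equal to 1, but attach the edge links differently. The link for the edge $(t,t+1)$ joins the tip of the counter leg of $x_t$ to the tip of the main leg of $x_{t+1}$, and its switches have strength 1. In $R_x$ the two replicas are at distances $x_t$ and $q_{t+1}-x_{t+1}$ from this link, so (6.3) gives the required term of $Q$.

The bounds on weights and diameter are unchanged. The proof of Lemma 2 needs one addition. Moving a counter replica now also changes the contribution of at most one edge link, by at most $q^2$. This does no harm, because $2q^2>q^2+1$.

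Now $G_0$ is a path. Its nodes have weight at least 2 and lie at positions $0=p_1<\dots<p_s\le\Gamma$, at least $1/2$ apart. Put $\lambda_0=3c/(2n_0L)<1/(2T)$. Lay $G_0$ on a circle of circumference $2L$, and place a copy of each node $j$, with the same weight, at $L+p_j$. At this stage $f=n_0L$ at every point of the circle.

Define $\gamma_j=g_t(i)$ if node $j$ has height $i$ on the main leg of $x_t$, and $\gamma_j=0$ for all other nodes. Put $e_j=\gamma_{j+1}-\gamma_j$, so that $|e_j|\le1/2$. For each $j<s$ make the following change.

- If $e_j>0$, move one unit of weight from the copy of $j$ forward by $e_j/2$, to a new node.
- If $e_j<0$, move one unit of weight from the copy of $j+1$ backward by $|e_j|/2$, to a new node.

Suppress any node left with weight zero. For $p\in[0,\Gamma]$, the distance from $p_i$ to $L+p$ is $L-|p-p_i|$. So the $j$th change adds $e_j/2$ to $f(i)$ for $i>j$, and subtracts $e_j/2$ for $i\le j$. For each node $i$ of $G_0$ we obtain

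$$f(i)=n_0L+\gamma_i-\tfrac12(\gamma_1+\gamma_s).$$

Thus (6.7) holds again. At every node of the ring, $f$ is within $n_0$ of $n_0L$.

For $\lambda\in[\lambda_0,2\lambda_0]$, all prices therefore lie in $[c,4c]$, and those in $G_0$ differ by at most 1. The two occupied arcs are at least $L-\Gamma>\max(4c,\Gamma)$ apart. So every optimal set has a replica on each arc, and no read goes from one arc to the other. The minimal cost is the sum of two concave functions, one for each arc. As in (6.8), the function for $G_0$ is linear plus $\lambda_0\phi(\lambda/\lambda_0)$. The sum has at least as many pieces as this term, and Lemma 1 removes the weights. □

## 7 Lower bounds for the function *mincost*

### 7.1 A family of walks

Let $m\ge1$, $N\ge2$ and $J=2^m-1$. A *walk* is a sequence $z_0=0,z_1,\dots,z_J$ whose steps $v_t=z_t-z_{t-1}$ lie in $\{0,\dots,N-1\}$. The next lemma is the form of the recursion of [2, 8, 16] that we need.

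**Lemma 3.** *There are rational numbers $\alpha_t>0$, $\gamma_t$ and $\omega_t$ such that the minimum over all walks of*

$$\sum_{t=1}^J\big(\alpha_tv_t^2+\gamma_tz_t^2-\mu\,\omega_tv_t\big) \tag{7.1}$$

*has at least $N^m$ pieces as a function of $\mu$.*

*Proof.* The *level* $\nu(t)$ of $t$ is the exponent of 2 in $t$. Put $\beta=1/(4N)$ and $\eta=\beta^m/(28N^2J^2)$. For $t$ of level $i$, define

$$E_t=\beta^iv_t^2-2\mu v_t+2\sum_{j<i}\beta^j\big(v_{t+2^j}z_{t+2^j}-v_{t-2^j}z_{t-2^j}\big),$$

and let $E=\sum_t\eta^{\nu(t)}E_t$. The indices $t\pm2^j$ lie in $[1,J]$ and have level $j$.

The identity $2v_sz_s=z_s^2-z_{s-1}^2+v_s^2$ puts $E$ in the form (7.1). If $s$ has level $j$, then the product $v_sz_s$ occurs only in the terms $E_{s\pm2^j}$, which have higher level. So $\alpha_s\ge\eta^j\beta^j(1-2\eta)>0$.

Fix digits $r_0,\dots,r_{m-1}\in\{0,\dots,N-1\}$, and let $\mu=\sum_jr_j\beta^j$. We show that the *target* walk, with $v_t=r_{\nu(t)}$ for all $t$, is the only minimizer of $E$.

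Suppose a walk has the target steps at all levels below $i$, and let $t$ have level $i$. For $j<i$, every step between $z_{t-2^j}$ and $z_{t+2^j}$ other than $v_t$ has level at most $j$. The $j$th expression in parentheses in $E_t$ is therefore $r_jv_t$ plus a number depending only on the digits. Hence

$$E_t=\beta^i(v_t-\rho_i)^2+C_t,\qquad\rho_i=\sum_{j\ge i}r_j\beta^{j-i}\in[r_i,r_i+\tfrac14],$$

where $C_t$ depends only on the digits. Any choice $v_t\ne r_i$ costs at least $\beta^i/2$ more than $v_t=r_i$.

Now take a walk other than the target, and let $i$ be the lowest level at which it has a wrong step. Its terms of level below $i$ equal those of the target. Its terms of level $i$ exceed those of the target by at least $\eta^i\beta^i/2$ in total. Since $|E_t|\le7N^2J$ for every walk, the higher levels can recover at most $14N^2J^2\eta^{i+1}=\eta^i\beta^m/2$, which is less.

So each of the $N^m$ target walks is the only minimizer for some $\mu$. □

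### 7.2 Trees and rings

**Theorem 4.** *The largest number of pieces of a tree with at most $n$ nodes and arbitrary positive edge lengths is $n^{\Theta(\log n)}$. The same holds for rings.*

*Proof.* The upper bounds follow from Theorem 2.

For the lower bounds, take $N=2^m$ and $T=(N-1)J$. Use variables $x_1,\dots,x_T\in\{0,\dots,T\}$, and write $x_0=0$ and $e_k=x_k-x_{k-1}$. The penalty $Q=\sum_ke_k(e_k-1)$ is minimized exactly when every $e_k\in\{0,1\}$. Its graph is a path, all edge coefficients are $-2$, and the program is bounded by $q=O(T^2)$.

Put $z_t=x_{(N-1)t}$. In (7.1), replace $v_t^2$ by

$$\sum_{k=1}^{N-1}(2k-1)\,e_{(N-1)(t-1)+k}.$$

For given $v_t$, the least value of this sum is $v_t^2$. Since $\alpha_t>0$, the minimum of (7.1) is unchanged. The objective is now a sum of functions of single variables, so we have a program with at least $2^{m^2}$ pieces. Theorem 3 gives a tree and a ring with $2^{O(m)}$ nodes and at least that many pieces. □

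**Corollary 1.** *Let edge lengths be integers written in binary. The list of pieces of $mincost$ can be computed in polynomial time for paths. For trees and for rings, its length is not bounded by any polynomial in the input length.*

*Proof.* The Eisner–Severance method [5] finds $P$ pieces by solving $O(P)$ instances with fixed $u$. Each instance takes polynomial time on a tree [10, 14]. With Theorem 1, this proves the first assertion.

All numbers in the weighted networks built for Theorem 4 are rationals with $n^{O(1)}$ bits. Clear denominators, so that all values of $A$ and $B$ are integers at most $Z=2^{n^{O(1)}}$. Each piece contains in its interior a fraction with numerator and denominator $O(Z)$, and there all other lines are higher by $\Omega(1/Z)$. So $\epsilon=(nZ)^{-O(1)}$ suffices in Lemma 1. The input length is therefore $n^{O(1)}$, while there are $n^{\Omega(\log n)}$ pieces. □

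With integer lengths, the number of pieces is at most polynomial in the diameter and $n$ [3, Theorem 2]. The same method therefore constructs $mincost$ for a tree in time polynomial in its diameter and $n$, which gives the analogue for trees asked about in [3]. Corollary 1 shows that the dependence on the diameter can be removed for paths but not for trees.

### 7.3 Larger treewidth

**Theorem 5.** *Fix $0<\varepsilon<1$. For all integers $1\le w\le n^{1-\varepsilon}$, the largest number of pieces of a network with at most $n$ nodes, arbitrary positive edge lengths and treewidth at most $w$ is $n^{\Theta(w\log n)}$. The implied constants depend only on $\varepsilon$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound we use Lemma 3 with a much larger $N$, and store each position of the walk in $O(w)$ variables.

Fix an integer $p\ge2$ with $\log_p(2p-1)\le1+\varepsilon/2$. If $w<8p$, Theorem 4 suffices. Otherwise let $k=\lfloor w/(8p)\rfloor$, $b=2^m$ and $N=b^k$. Here $m$ is chosen below and is large in terms of $p$.

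A *register* of length $l$ consists of $l$ variables in $\{0,\dots,b-1\}$, read as the base-$b$ digits of an integer. Consider an equation $Y=\sum_i\sigma_iY_i$ between registers, with nonnegative integer coefficients of sum at most $b$. It is equivalent to the digit equations

$$c_j+\sum_i\sigma_iY_i[j]=Y[j]+b\,c_{j+1},$$

where the carries $c_j$ are new variables in $\{0,\dots,b-1\}$, and the first and last carries are zero. Store $v_t$ and $z_t$ in registers of lengths $k$ and $k+1$, and impose $z_t=z_{t-1}+v_t$ in this way.

Next we express the square of a register $Y$, of length $l$, as a linear combination of squares of single variables. If $l\le3$, add one variable in $\{0,\dots,b^3-1\}$ and an equation setting it equal to $Y$. If $l\ge4$, cut $Y$ into blocks $Y_0,\dots,Y_{p-1}$ of $l'=\lceil l/p\rceil$ digits, padding with zeros, and put $P(\xi)=\sum_iY_i\xi^i$. Store $P(0),\dots,P(2p-2)$ in *child* registers of length $l'+1<l$. This is possible once $b\ge p(2p)^p$.

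The polynomial $P^2$ has degree at most $2p-2$. By interpolation, $Y^2=P(b^{l'})^2$ is a fixed rational combination of the squares of the children. Treat the children recursively, and apply the whole procedure to every $v_t$ and $z_t$.

Let $Q$ be the sum of the squared residuals of all the equations. Its minimizers correspond exactly to the walks, and (7.1) becomes a sum of functions of single variables. So the program has at least $N^m=2^{km^2}$ pieces. It remains to estimate three parameters.

*Bound.* Each equation has $O_p(1)$ variables, and each variable occurs in $O_p(1)$ equations. For large $b$, the program is bounded by $q=b^7$.

*Size.* At depth $j$, one recursion has at most $(2p-1)^j$ registers, each of length at most $(k+1)/p^j+4$. The depth is at most $\log_p(k+1)+3$. So one recursion uses $O_p(k^{1+\varepsilon/2})$ variables. There are $2J<2b$ recursions.

*Treewidth.* For each $t$, form a bag containing $z_{t-1},v_t,z_t$ and their carries, and arrange these bags in a path. For each register, form a bag containing its digits and the variables introduced directly for it, that is, its children and their carries or its single value variable. Attach this bag to the bag in which the register was introduced. This is a tree decomposition with bags of size at most $4p(k+1)\le8pk\le w$.

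By Theorem 3, the network has at most $b^{7\kappa+2}k^{1+\varepsilon/2}\le b^{7\kappa+2}n^{1-\varepsilon/2}$ nodes. Take $m=\lfloor\varepsilon\log_2n/(14\kappa+4)\rfloor$. Then there are at most $n$ nodes and $2^{km^2}=n^{\Omega(w\log n)}$ pieces. □

### 7.4 General networks

Harvey and van der Hoeven [11] showed that $k$-bit integers can be multiplied in time $O(k\log k)$, and their bound also holds for the size of Boolean circuits.

**Theorem 6.** *There are networks with at most $n$ nodes and positive edge lengths that have $2^{\Omega(n/\log n)}$ pieces.*

*Proof.* Take a circuit of size $s=O(k\log k)$ that squares a $k$-bit integer $Y$. At the cost of a constant factor, it consists of NAND gates and has bounded fan-out. Introduce a 0–1 variable for each input and each gate. A gate with inputs $x,x'$ and output $y$ is described by the equation $x+x'+2y=2+e$, where $e$ is a new 0–1 variable.

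Let $Q$ be the sum of the squared residuals. The program has $O(s)$ variables and is bounded by an absolute constant. Let $h=Y^2$, read linearly from the output bits, and let $g=-2Y$. At each integer $\mu\in[0,2^k)$, the only minimizer of $Y^2-2\mu Y$ is $Y=\mu$. So $\phi$ has $2^k$ pieces, and Theorem 3 gives a network with $O(s)$ nodes. □

**Remark.** The proof turns any squaring circuit of size $s$ into a network with $O(s)$ nodes and $2^k$ pieces. An upper bound of $2^{o(n)}$ on the number of pieces would therefore prove that integer multiplication has no circuits of linear size.

## 8 Trees on which monotonicity fails

**Theorem 7.** *For every even $k\ge2$ there are a tree with $n=6k-3$ nodes and positive edge lengths, and update ratios $u<u'$, such that every optimal set for $u$ has 2 elements and every optimal set for $u'$ has $k+1$ elements. The same jump occurs in a larger tree with hop distances.*

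The idea is that a rise in $u$ removes one remote and expensive replica. Its client then pulls a central replica slightly to one side, and this makes $k$ cheap replicas on the other side worthwhile.

*Proof.* Join nodes $a$ and $b$, of weights $\tau_a=3k/2-2$ and $\tau_b=\tau_a+k$, by an edge of length $e$. Attach leaves $p_1,\dots,p_k$ of weight 2 to $a$ by edges of length 1. Attach a leaf $z$ of weight 1 to $b$ by an edge of length $L$. The total weight is $n$.

For $\rho$ slightly greater than $3/2$, set

$$s=n-2+\rho,\qquad e=\frac{(n+2\rho)(1-1/\rho)-2k}{\tau_b+1-s(1-1/\rho)},\qquad F=n+2\rho+se,\qquad L=F/\rho.$$

As $\rho\downarrow3/2$, the numerator of $e$ decreases to 0 and its denominator tends to $k/2+1/6$. So $e$ is positive and tends to 0, while $F\to6k$ and $L\to4k$. The definition of $e$ says that $F=(\tau_b+1)e+2k+L$, which is $f(a)$. By (3.3),

$$f(b)=F+(k-1)e,\qquad f(p_i)=s(2+e),\qquad f(z)=sL+(k-1)e.$$

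Take $\lambda=1/s$, with $\rho$ close to $3/2$. The prices of $a$ and $b$ tend to $6k/(6k-7/2)$, which lies strictly between 1 and 2. If neither node has a replica, adding one saves at least $(4k-4)(1-e)>2$. If both do, deleting one raises the read cost by at most $ne<1$. So an optimal set contains exactly one of $a$ and $b$, and every node without a replica reads from that one.

The leaves can now be decided independently.

- A replica at $p_i$ has price $2+e$. It saves 2 if $a$ is chosen and $2+2e$ if $b$ is chosen.
- A replica at $z$ has price $L+(k-1)e/s$. It saves $L+e$ if $a$ is chosen and $L$ if $b$ is chosen.

The only candidates are therefore $R_1=\{a,z\}$ and $R_2=\{b,p_1,\dots,p_k\}$. Both cost

$$\frac{F+(k-1)e}{s}+L+2k+\tau_be.$$

Moreover $(A(R_1)-A(R_2))/s=L-k(2+e)$, which tends to $2k>0$. Hence $R_1$ is the only optimal set for $\lambda$ slightly below $1/s$, and $R_2$ is the only one for $\lambda$ slightly above. Fix two such values. Lemma 1 gives the first assertion.

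For hop distances, take $\rho$ rational. Multiply the lengths by a large integer, so that they become integers and $R_1,R_2$ remain uniquely optimal when $n$ is added to every $f(j)$. Keep this surcharge, and subdivide the edges into unit edges with new nodes of weight zero.

Allow repeated replicas for the moment, each paid for. The cost is concave in the position of any one replica along an original edge. An optimum with a replica inside an edge would therefore give two different optima on the original nodes. So $R_1$ and $R_2$ are still uniquely optimal.

Now attach $C\tau_i$ leaves to each original node $i$ by unit edges, and give every node weight 1. For large $C$, no optimal set contains one of these new leaves. Indeed, moving such a replica to the neighboring node, or deleting it if that node has a replica, lowers $A$ by $\Omega(C)$ and raises $B$ by at most 1. For each of the finitely many remaining sets, the cost divided by $C$ tends to the surcharged cost plus $n$. So for large $C$ the optimal sets are again $R_1$ and $R_2$. □

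For $k=2$ the first tree has nine nodes. In general we may take $1/u'<n+1$ in that tree, so the size jumps from 2 to more than $1/(6u')$. This is within a factor 6 of the largest size that any optimal set for $u'$ can have [3, Theorem 3].

## 9 Conclusions

For arbitrary edge lengths, the worst-case number of pieces of $mincost$ is polynomial on paths, $n^{\Theta(\log n)}$ on trees and rings, and $n^{\Theta(w\log n)}$ at treewidth $w\le n^{1-\varepsilon}$. This answers Question 2 of [3] for trees, rings and these treewidths, up to the constant in the exponent. Theorems 1 and 7 answer Question 4. Corollary 1 shows that the whole function can be listed in polynomial time for paths, but not for trees or rings.

For unrestricted networks, a factor of $\log n$ in the exponent separates Theorem 6 from the trivial upper bound, and we have not closed this gap. The exact polynomial order for paths also remains open, as does the monotonicity question for rings.
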